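# Setpoint Tracking Against All Dispatch Curves with One Aggregate Meter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study setpoint tracking with $N$ flexible loads when the setpoint is announced before dispatch and only the aggregate response is metered. The benchmark is the best *dispatch curve*, an arbitrary map from setpoints to adjustment signals. For long horizons $T$, the minimax regret is $N\sqrt{\Gamma T}$ up to logarithmic factors, where $\Gamma\in[1,N]$ is the diversity factor of the fleet. When $\Gamma=1$, the whole curve is therefore essentially no harder to learn than one of its points. The upper bound is attained in polynomial time. With a noisy meter, regret of order $N^{3/2}\sqrt T$ is unavoidable.

## I. Introduction

In demand response, an aggregator adjusts uncertain loads so that their total consumption follows a setpoint. Lesage-Landry and Taylor [1] model this task with online convex optimization. When only the total response is observed, they obtain $O(T^{3/4})$ regret against the best fixed signal.

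A fixed signal cannot follow a moving setpoint. For the zero-mean sinusoid in their electric vehicle example, it does essentially no better than leaving the loads alone. They remark that the setpoint may be available before dispatch, but their algorithms do not use this. We ask: *what does it cost to compete with every rule that maps the announced setpoint to a signal?*

This is a continuum of bandit problems, and exploring near the signal for one setpoint need not help with another. However, the meter in [1] reports a linear function of the responses, and we show that one suitably randomized reading estimates the gradient for all setpoints at once.

### A. Related work

Brégère et al. [2] track announced targets from aggregate consumption in a stochastic model with covariates. When the covariance is unknown, they estimate it in an initial phase and obtain $\tilde O(T^{2/3})$ regret.

Our problem can also be lifted to a linear contextual bandit of dimension $O(N^2)$ with exponentially many actions. For i.i.d. responses, [3] then gives $\tilde O(N^{3/2}\sqrt T)$. For arbitrary responses and i.i.d. setpoints of unknown law, [4] gives $\tilde O(N^2\sqrt T)$. These are the best earlier bounds we know for our benchmark. For general convex losses and a fixed comparator, [5] proves an upper bound of $\tilde O(N^{3/2}\sqrt T)$ and [6] a lower bound of $\Omega(N^{4/3}\sqrt T)$.

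We borrow several ideas: sharing observations between contexts [7], the online Newton step [8] with a one-point Hessian estimate [9], [10], and updating on a random subset of rounds [11]. Hazan and Koren [12] estimate the gradient of a squared loss from at least two measurements of the same example, whereas we have one. Schmidt-Hieber and Koolen [13] estimate a single regression vector from one query per example. Our estimator cancels higher-order terms with a signed kernel, as in [14]. Our lower bound steers a solution path by moving a point past a polygon, as in [15].

### B. Contributions

- We estimate the product of two linear forms from one linear measurement, with variance proportional to the square of one factor (Section IV-A).
- We give a polynomial-time algorithm with regret $\tilde O(N\sqrt{\Gamma T})$ against all dispatch curves. It does not need the setpoints to be independent (Section IV-B).
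- We prove a lower bound that matches, up to logarithms, for every $\Gamma$ (Section IV-C).
- We show that meter noise raises the regret to $\Omega(N^{3/2}\sqrt T)$, even when $\Gamma=1$ (Section IV-D).

## II. Background

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_A^2=x^\top Ax$, and $\mathcal K=[-1,1]^N$. The letter $C$ and the $O(\cdot)$ notation stand for universal constants.

### A. Composite objective mirror descent

For $A\succ0$, the update of [16] is
$$x_+=\arg\min_{\mu\in\mathcal K}\ g^\top\mu+\lambda\|\mu\|_1+\|\mu-x\|_A^2 .$$
By strong convexity and Young's inequality, every $u\in\mathcal K$ satisfies
$$g^\top(x-u)+\lambda(\|x_+\|_1-\|u\|_1)\le\|x-u\|_A^2-\|x_+-u\|_A^2+\tfrac14\|g\|_{A^{-1}}^2.\tag{1}$$

### B. Three standard results

*Riesz's interpolation formula* [17]. Let $\vartheta_i=(2i-1)\pi/(2L)$. Every trigonometric polynomial $P$ of degree at most $L$ satisfies
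$$P'(0)=L\sum_{i=1}^{2L}(-1)^{i+1}p_iP(\vartheta_i),\qquad p_i=\frac1{4L^2\sin^2(\vartheta_i/2)}.\tag{2}$$
Taking $P(\vartheta)=\sin L\vartheta$ shows that $\sum_ip_i=1$.

*Matrix Freedman inequality* [18]. Let $D_j$ be symmetric $N\times N$ martingale differences, and let $\mathbb E_j$ denote expectation given the past. If $\|D_j\|\le R$ and $\sum_j\|\mathbb E_jD_j^2\|\le V$ almost surely, then
$$\Pr\Big(\Big\|\sum_jD_j\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{V+Rt/3}\Big).\tag{3}$$

*Van Trees inequality* [19]. Let $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and zero elsewhere. Let $\theta\in\mathbb R^D$ have independent coordinates with density $f$. Suppose the likelihood of the data is continuously differentiable in $\theta$ and has a centered score. If $\mathcal I$ is the expected squared norm of the score, every estimator satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{D^2}{\pi^2D+\mathcal I}.\tag{4}$$

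## III. Setpoint tracking with dispatch curves

In round $t$, the aggregator sees $s_t\in[-1,1]$, sends $\mu_t\in\mathcal K$, and reads $c_t^\top\mu_t$, where $c_t$ is the unknown vector of responses. It suffers the loss $F_t(s_t,\mu_t)$, where
$$F_t(s,\mu)=(s-c_t^\top\mu)^2+\lambda\|\mu\|_1 .$$
This is the objective of [1] without the mean regularizer. The responses lie in
$$\mathcal C_\Gamma=\{c:\ \|c\|_1\le1,\ \|c\|_\infty\le\Gamma/N\},\qquad1\le\Gamma\le N .$$
The known number $\Gamma$ is the *diversity factor*: the sum of the individual peak responses divided by the peak of the fleet. If the only assumption is a common bound on each load, then $\Gamma=1$ after normalization. Note that $\|c\|^2\le\Gamma/N$ on $\mathcal C_\Gamma$. We take $0\le\lambda\le2$, since otherwise $\mu=0$ is always optimal.

A dispatch curve is any measurable map $u:[-1,1]\to\mathcal K$. We define the regret as
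$$R_T=\sup_{u(\cdot)}\ \mathbb E\sum_{t=1}^T\big[F_t(s_t,\mu_t)-F_t(s_t,u(s_t))\big].$$

If both sequences are arbitrary, the regret can be linear. Indeed, take $N=1$, $\lambda=0$, distinct $s_t\in[1/2,1]$ and uniformly random signs $c_t$. The aggregator's expected loss is at least $1/4$ per round, while each sign sequence admits a curve with zero loss. We therefore let one sequence be arbitrary at a time.

- **Setting A.** The responses are any fixed sequence. The setpoints have a common, unknown marginal law and may be arbitrarily dependent. A sinusoid with uniformly random phase is an example.
- **Setting B.** The setpoints are any fixed sequence. The responses are i.i.d. with an unknown law.

In both settings the data are independent of the aggregator's randomization.

## IV. Limited feedback

### A. A product from one reading

The gradient of the tracking loss is $2(c^\top\mu-s)c$. Estimating it requires a product $XY$ of two linear forms in $c$, but the meter supplies only one linear combination of them. For the curvature of the loss to absorb the estimation error, the variance should be of order $Y^2$.

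The obvious estimator is $(X+\alpha Y)^2/(2\alpha)$, where $\alpha$ has a random sign. Its second moment is of order $X^4/\alpha^2+\alpha^2Y^4$, which suffices only if $|\alpha|$ is tuned to the unknown $|Y|$. We use a threshold instead.

Fix an integer $L\ge1$. Draw $i$ with probability $p_i$ from (2), and set $\beta=\sin\vartheta_i$ and $\chi=(-1)^{i+1}$. Independently, draw $\alpha$ with density $1/(2L|\alpha|)$ on $1\le|\alpha|\le e^L$. Define
$$\hat P=\frac{8L^2\chi}{\alpha}\,\mathbf 1\{\beta X+\alpha Y>2\}.\tag{5}$$

**Lemma 1 (Product estimator).** *We always have $|\hat P|\le8L^2$. If $|X|,|Y|\le1$, then*
$$|\mathbb E\hat P-XY|\le6L\,2^{-L},\qquad\mathbb E\hat P^2\le16L^3Y^2 .$$

The proof is in Appendix A.

### B. Bandit feedback

We now describe mirror descent on curves (`CurveMD`). Set
$$L=42+\lceil4\log_2(NT)\rceil,\qquad a=L^4\Gamma N,\qquad\kappa=\sqrt{2L\Gamma/N},\qquad W=L^5\Gamma N^2 .$$
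The state consists of a matrix $A_j$ and a curve $x_j(\cdot)$, starting from $A_1=aI$ and $x_1\equiv0$. It changes only in *probe* rounds, shown in Figure 1. To read $c^\top z$, the aggregator sends $z/\max\{1,\|z\|_1\}$ and rescales the reading. The loss in a probe round is thus at most $6$.

> 1. If $A_j\not\succeq(a/2)I$, send $0$, keep the state, and end the probe.
> 2. Draw independently $\xi$ uniform on the sphere of radius $\sqrt N$, $v$ uniform on $\{\pm1\}^N$, the triple $(\alpha,\beta,\chi)$, and a fair coin. Write
> $$w=A_j^{-1/2}\xi,\qquad Q=\tfrac{N+2}N\xi\xi^\top-I,\qquad X=c^\top v/\kappa,\qquad Y=c^\top w.$$
> 3. On heads, read $Y$ and set
> $$A_{j+1}=A_j+Y^2A_j^{1/2}QA_j^{1/2},\qquad g_j(s)=-4sY\,A_jw .$$
> 4. On tails, read $\beta X+\alpha Y$, compute (5), and set
> $$A_{j+1}=A_j,\qquad g_j(s)=4\kappa\hat P\,\big(v^\top x_j(s)\big)A_jw .$$
> 5. For every $s$, define
> $$x_{j+1}(s)=\arg\min_{\mu\in\mathcal K}\ g_j(s)^\top\mu+\lambda\|\mu\|_1+\|\mu-x_j(s)\|^2_{A_{j+1}} .$$

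*Figure 1. The $j$th probe of `CurveMD`, in a round with response $c$.*

The probing signals depend on neither the setpoints nor the curve. The curve is stored implicitly: to evaluate $x_j(s)$, one replays the recorded probes for that value of $s$. This requires at most $j-1$ convex quadratic programs.

**Lemma 2 (Regret at every setpoint).** *Run $M\le T$ probes on fixed responses $c_1,\dots,c_M\in\mathcal C_\Gamma$. For every $s\in[-1,1]$ and $u\in\mathcal K$,*
$$\mathbb E\sum_{j=1}^M\big[F_j(s,x_j(s))-F_j(s,u)\big]\le CW .$$

It remains to schedule the probes.

- In Setting A, each round is independently a probe with probability $p=\min\{1,\sqrt{W/T}\}$. Otherwise, the aggregator sends the value of its current curve at $s_t$.
- In Setting B, the first $M=\min\{T,\lceil\sqrt{WT}\rceil\}$ rounds are probes. Afterwards, the aggregator sends $\bar x(s_t)$, where $\bar x=\frac1M\sum_{j\le M}x_j$.

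**Theorem 1 (Regret bound for `CurveMD`).** *In Settings A and B, for all $N\ge1$, $T\ge2$ and $\Gamma\in[1,N]$,*
$$R_T\le C\,N\sqrt{\Gamma T}\,\ln^{5/2}(NT).$$

Lemma 2 and Theorem 1 are proved in Appendices B and C.

Separating exploration from exploitation usually costs $T^{2/3}$. Here it gives $\sqrt T$, with no lower bound on the curvature. In Setting B, an initial test of $M$ readings yields expected excess loss $\tilde O(\Gamma N^2/M)$ at every setpoint, and the meter is never needed again.

### C. A matching lower bound

**Theorem 2 (Lower bound).** *There are universal constants $c_0,T_0>0$ such that the following holds. Let $\lambda=0$, $N\ge64$, $\Gamma\in[1,N]$ and $T\ge\max\{T_0,N^{22}\}$. In each of Settings A and B, every algorithm has*
$$R_T\ge c_0N\sqrt{\Gamma T}$$
*on some instance with at most $\Gamma$ distinct setpoints.*

Theorems 1 and 2 determine the minimax regret in this range up to a factor $\ln^{5/2}(NT)$. For $\Gamma=1$ the hard instance has a single setpoint, so competing at all setpoints costs at most a logarithmic factor more than competing at one.

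### D. Noisy meter

Suppose now that each reading is corrupted by independent $\mathcal N(0,\varrho^2)$ noise, for a fixed $\varrho>0$. The loss is unchanged.

**Theorem 3 (Lower bound with meter noise).** *Under the hypotheses of Theorem 2, with $c_0$ and $T_0$ depending on $\varrho$, every algorithm has $R_T\ge c_0N^{3/2}\sqrt T$ on some instance of each setting. This holds even for $\Gamma=1$.*

Thus no method that tolerates a fixed level of meter noise can achieve the rate of Theorem 1 for small $\Gamma$. Theorems 2 and 3 are proved in Appendix D.

## V. Conclusion

With announced setpoints and the aggregate feedback of [1], the regret against all dispatch curves is $N\sqrt{\Gamma T}$ up to logarithmic factors, and occasional probes suffice to attain it. The lower bounds use responses of both signs and a long horizon, whose exponent we did not optimize. The exact logarithmic factor and the rate for short horizons remain open.

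## Appendix

### A. Proof of Lemma 1

The first claim holds because $|\alpha|\ge1$. Let $|X|,|Y|\le1$. If $Y=0$, then $\hat P=0$. Otherwise, the event in (5) occurs exactly when $\alpha$ has the sign of $Y$ and $|\alpha|>(2-\beta X)/|Y|$. This threshold is at least $1/|Y|\ge1$. Hence
$$\mathbb E\hat P^2\le32L^3\int_{1/|Y|}^\infty\frac{d\alpha}{\alpha^3}=16L^3Y^2$$
and
$$\mathbb E[\hat P\mid\beta,\chi]=4L\chi\,\operatorname{sgn}(Y)\Big(\frac{|Y|}{2-\beta X}-e^{-L}\Big)_+ .$$
The last expression is within $4Le^{-L}$ of
$$\frac{4L\chi Y}{2-\beta X}=2L\chi Y\sum_{k\ge0}(\beta X/2)^k .$$
Applying (2) to $\sin^k\vartheta$ gives $L\,\mathbb E[\chi\beta^k]=\mathbf 1\{k=1\}$ for $0\le k\le L$. The terms with $k\le L$ therefore have total expectation $XY$. The others sum to at most $2L2^{-L}$ in absolute value. ∎

### B. Proof of Lemma 2

Let $\mathbb E_j$ denote expectation given the first $j-1$ probes. Define
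$$\bar A_j=aI+\sum_{i<j}c_ic_i^\top,\qquad\bar q_j=c_j^\top\bar A_j^{-1}c_j,\qquad q_j=c_j^\top A_j^{-1}c_j .$$
Since $\|c_j\|^2\le\Gamma/N$ and $\det\bar A_{j+1}=(1+\bar q_j)\det\bar A_j$,
$$\bar q_j\le\frac1{L^4N^2},\qquad\sum_j\bar q_j\le2\ln\det(\bar A_{M+1}/a)\le2N\ln(1+T)\le LN.\tag{6}$$

Let $\tau$ be the first $j\le M$ at which $\frac12\bar A_j\preceq A_j\preceq\frac32\bar A_j$ fails, or $M+1$ if there is none. The event $\{j<\tau\}$ is determined before probe $j$. On this event the probe is not skipped, $q_j\le2\bar q_j$, and $Y^2\le Nq_j\le1/2$. Because $Q\succeq-I$, we also have $A_{j+1}\succeq A_j/2$.

*Step 1: the matrices.* For any vector $b$,
$$\mathbb E[(b^\top\xi)^2\xi\xi^\top]=\tfrac N{N+2}\big(\|b\|^2I+2bb^\top\big).$$
Taking $b=A_j^{-1/2}c_j$ and averaging over the coin gives, for $j<\tau$,
$$\mathbb E_j[A_{j+1}-A_j]=c_jc_j^\top.\tag{7}$$
Fix $m\le M$. For $j<m$, define the martingale differences
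$$D_j=\mathbf 1\{j<\tau\}\,\bar A_m^{-1/2}\big(A_{j+1}-A_j-c_jc_j^\top\big)\bar A_m^{-1/2}.$$
On $\{j<\tau\}$ we have $\|\bar A_m^{-1/2}A_j^{1/2}\|^2\le3/2$. As $\|Q\|=N+1$,
$$\|D_j\|\le\tfrac32N(N+1)\cdot2\bar q_j+\bar q_j\le7L^{-4}.$$

Next, $Q^2=(N+2)\xi\xi^\top+I$. The even moments of the marginals of $\xi$ are at most the Gaussian ones. Thus $\mathbb E_jY^4\le3q_j^2$, and Hölder's inequality gives $\mathbb E_j[Y^4(b^\top\xi)^2]\le15q_j^2$ for unit vectors $b$. On $\{j<\tau\}$ it follows that
$$\|\mathbb E_jD_j^2\|\le\tfrac12\cdot\tfrac94\big(15(N+2)+3\big)q_j^2\le216N\bar q_j^2 .$$
By (6), these bounds sum to at most $216L^{-3}$.

If $\tau=m$, then $\|\sum_{j<m}D_j\|>1/2$. By (3), this has probability at most $2Ne^{-L^3/1740}$, which is at most $2Ne^{-L}$ since $L\ge42$. Hence
$$\Pr(\tau\le M)\le2NTe^{-L}.\tag{8}$$

*Step 2: the gradients.* Fix $s$ and $u$, and drop $s$ from the notation. Put $e_j=x_j-u$, and let $j<\tau$. We have $\mathbb E_j[YA_jw]=c_j$ and $\mathbb E_j[\kappa X\,v^\top x_j]=c_j^\top x_j$. Since $v$ and $\xi$ are independent, replacing $\hat P$ by $XY$ would make $g_j$ an unbiased estimate of $2(c_j^\top x_j-s)c_j$.

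We bound the effect of this replacement. Hoeffding's inequality gives $\Pr(|X|>1)\le2e^{-L}$. Also $\kappa|X|\le1$ and $\kappa\le\sqrt{2L}$. By Lemma 1,
$$\mathbb E_j\Big[\kappa\,\big|\mathbb E_j[\hat P\mid v,\xi]-XY\big|\Big]=O(L^{5/2}2^{-L}).$$
Moreover $|v^\top x_j|\le N$ and $|e_j^\top A_jw|\le\sqrt N\|e_j\|_{A_j}\le\sqrt{6N(aN+T)}$. The product of these two bounds is $O(L^2N^3\sqrt T)$. Since $2^{-L}\le(NT)^{-4}$,
$$\mathbb E_j[g_j^\top e_j]=2(c_j^\top x_j-s)\,c_j^\top e_j+O(L^5/T).\tag{9}$$

For the second moment, note that $\|A_jw\|^2_{A_j^{-1}}=N$, $\mathbb E_jY^2=q_j$, and $\kappa^2\,\mathbb E_j(v^\top x_j)^2\le2L\Gamma$. Applying Lemma 1 separately on $\{|X|\le1\}$ and its complement gives
$$\mathbb E_j\|g_j\|^2_{A_j^{-1}}\le8N(1+32L^4\Gamma)\,q_j+O(L^5/T).\tag{10}$$

*Step 3: summation.* The loss satisfies the identity
$$F_j(x_j)-F_j(u)=2(c_j^\top x_j-s)\,c_j^\top e_j-(c_j^\top e_j)^2+\lambda(\|x_j\|_1-\|u\|_1).$$
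By (1) and $A_{j+1}\succeq A_j/2$,
$$g_j^\top e_j-e_j^\top(A_{j+1}-A_j)e_j+\lambda(\|x_{j+1}\|_1-\|u\|_1)\le\|e_j\|_{A_j}^2-\|e_{j+1}\|^2_{A_{j+1}}+\tfrac12\|g_j\|^2_{A_j^{-1}}.$$
Sum this over $j<\tau$. Since $x_1=0$, replacing $\|x_{j+1}\|_1$ by $\|x_j\|_1$ does not increase the sum on the left. Taking expectations and using (6), (7), (9) and (10),
$$\mathbb E\sum_{j<\tau}[F_j(x_j)-F_j(u)]\le aN+CL^4\Gamma N\sum_j\bar q_j+CL^5\le CW .$$
By (8), the probes with $j\ge\tau$ add at most $(4+2N)T\cdot2NTe^{-L}\le1$. ∎

### C. Proof of Theorem 1

If $W\ge T$, every round is a probe and $R_T\le6T\le6\sqrt{WT}$. Assume $W<T$, and fix a curve $u$.

In Setting A, let $I_t$ indicate a probe and let $x^{(t)}$ be the curve held at the start of round $t$. Put
$$\Delta_t(s)=F_t(s,x^{(t)}(s))-F_t(s,u(s)).$$
Conditioning on the probe times and applying Lemma 2 gives $\mathbb E\sum_tI_t\Delta_t(s)\le CW$. Since $I_t$ is independent of $x^{(t)}$, we get $\sum_t\mathbb E\Delta_t(s)\le CW/p$ for every $s$.

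The curves are independent of the setpoints. Integrating over the common law of the $s_t$ therefore gives $\sum_t\mathbb E\Delta_t(s_t)\le CW/p$. Losses are nonnegative, so the probes add at most $6pT$. Hence $R_T\le C\sqrt{WT}$.

In Setting B, let $F=\mathbb EF_t$. Because $c_j$ is independent of $x_j$, Lemma 2 and Jensen's inequality give
$$\mathbb EF(s,\bar x(s))-F(s,u(s))\le CW/M$$
for every $s$. Hence $R_T\le6M+CTW/M\le C\sqrt{WT}$. ∎

### D. Proofs of Theorems 2 and 3

Notation introduced here is local to this appendix. Let $d=\lfloor N/4\rfloor$.

- For Theorem 2, let $K$ be the largest power of two not exceeding $\min\{\Gamma,d\}$, and let $\gamma=1$.
- For Theorem 3, let $K$ be the largest power of two not exceeding $d$, and let $\gamma=1/K$.

In both cases $\gamma K\le\Gamma$. Set
$$\epsilon=d\sqrt{K/T},\qquad\sigma=\frac1{N^2\ln T},\qquad\delta=\frac{\epsilon}{\sigma^2d}.$$
It suffices to prove a lower bound of order $\epsilon T$. As $T\to\infty$, uniformly over $N\le T^{1/22}$,
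$$\delta=o(1),\qquad\sigma^2Kd/\gamma^2=o(1),\qquad K^3(\delta+\epsilon K)^2=o(\epsilon).\tag{11}$$
For the last estimate, the ratio to $\epsilon$ is $O(N^{21/2}T^{-1/2}\ln^4T)$.

The construction makes the setpoint steer one block of loads to a row of a Hadamard matrix. Each row selects a different unknown optimal signal for a second block.

*Step 1: the instances.* Take four blocks of $d$ loads, and give any remaining loads zero response. The first block forms one group. The second and third each contain $K$ groups of $\lfloor d/K\rfloor$ loads. A group's response is split equally among its members, so only their average signal matters. Denote these averages by $\mu_0\in[-1,1]$ and $z,y\in[-1,1]^K$. Let $x\in[-1,1]^d$ be the signal to the fourth block.

Let $h_1,\dots,h_K\in\{\pm1\}^K$ be orthogonal. Let $z^k$ have its first $k$ entries equal to $1$ and the others equal to $-1$. Define a matrix $U$ by $Uz^k=h_k$. The vectors $(z^1+z^K)/2$ and $(z^k-z^{k-1})/2$, $k\ge2$, form the standard basis, so $U$ exists and has entries in $[-1,1]$. Put $a_j=1/(20K)$ and $b_j=(4+j/K)a_j$.

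The unknown parameter is $\theta=(\theta_1,\dots,\theta_K)$, with $\theta_k\in[-1,1]^d$. Its $Kd$ coordinates are independent with density $f$. In each round, draw independently:

- uniform signs $\omega,\omega'$, and uniform indices $l,J\in\{1,\dots,K\}$;
- a Bernoulli variable $B$ with mean $\delta$;
- scalars $\nu,g$ such that $\nu$ and $16g$ have density $f$;
- a vector $\zeta$ uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$.

Define the response through the linear form
$$c^\top\mu=\mu_0+a^\top z+\omega(\mu_0+b^\top z)+\frac{\omega'}K(y-Uz)_l+\Big(1-\frac B2\Big)\nu\mu_0+B\big(g\tilde y_J+\sigma\zeta^\top x\big),\tag{12}$$
where
$$\tilde y_j=\gamma y_j+\frac{\sigma^2}\gamma\sum_kh_k(j)\,\theta_k^\top x .$$
By (11), $|\tilde y_j|\le3\gamma/2$. The setpoints are i.i.d. and uniform on the increasing values
$$s^k=1+a^\top z^k+r_k\Big(4+\frac{k+1/2}K\Big),\qquad r_k=1+b^\top z^k\in[\tfrac34,\tfrac54].$$
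We have $0<s^k<8$, $\|c\|_1\le7$ and $\|c\|_\infty\le3\Gamma/d\le15\Gamma/N$. Dividing responses and setpoints by $15$ gives an admissible instance. This changes only constants, so we work with (12).

*Step 2: regret in one round.* Let $m=\mathbb Eg^2$ and $v=\mathbb E[(1-B/2)^2\nu^2]$. Both lie in $(0,1)$, and $m$ is a universal constant. The expected loss is
$$G(s,\mu)+\frac{\delta m}K\sum_j\tilde y_j^2+\frac\epsilon d\|x\|^2,$$
where
$$G(s,\mu)=(s-\mu_0-a^\top z)^2+(\mu_0+b^\top z)^2+v\mu_0^2+K^{-3}\|y-Uz\|^2 .$$

Fix $s=s^k$, and let $G_k$ be the value of $G$ at $(\mu_0,z,y)=(1,z^k,h_k)$. At this point,
$$\partial_{\mu_0}G\le-2,\qquad\partial_{z_j}G=\frac{r_k(j-k-1/2)}{10K^2}.$$
Put $\Delta=\|y-h_k\|_\infty$. Linearizing the first three terms of $G$, which are convex, gives
$$G-G_k\ge2(1-\mu_0)+\frac{\|z-z^k\|_1}{30K^2}+\frac{\|y-Uz\|^2}{K^3}\ge2(1-\mu_0)+\frac{\Delta^2}{120K^3}.$$
The second inequality uses $\Delta\le2$ and $\Delta\le\|y-Uz\|+\|z-z^k\|_1$.

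By the orthogonality of the $h_k$ and (11),
$$\Big|\frac\delta K\sum_j\tilde y_j^2-\delta\gamma^2-\frac{2\epsilon}d\theta_k^\top x\Big|\le2(\delta+\epsilon K)\Delta+o(\epsilon).$$
Compare with the curve that sends $(1,z^k,h_k,-m\theta_k)$ at $s^k$. Minimizing over $\Delta$ and using (11) again, the excess expected loss of any signal is at least
$$\mathbf 1\{\mu_0<\tfrac12\}+\frac\epsilon d\|x+m\theta_k\|^2-o(\epsilon).\tag{13}$$

*Step 3: information in one round.* We reveal $\omega,\omega',l$ to the aggregator after it acts, which can only help it. It then observes the last two terms of (12), plus any meter noise. If $x=0$, their law does not depend on $\theta$, so assume $x\ne0$. Let $\mathcal I(\mu)$ be the trace of the Fisher information of the round.

In cases (a) and (b) below, the observation has density
$$\rho=(1-\delta)\rho_0+\frac\delta K\sum_j\rho_j,$$
where $\rho_0$ is its density given $B=0$, and $\rho_j$ is its density given $B=1$ and $J=j$. Let $\dot\rho_j$ be the derivative of $\rho_j$ in $\tilde y_j$. Orthogonality gives
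$$\|\nabla_\theta\rho\|^2=\frac{\delta^2\sigma^4\|x\|^2}{\gamma^2K}\sum_j\dot\rho_j^2\le\frac{\epsilon^2}{d\gamma^2}\cdot\frac1K\sum_j\dot\rho_j^2.\tag{14}$$

(a) *Noisy meter.* Let $\varphi$ be the noise density. The two observed terms sum to at most $1$ in absolute value, and $g$ is centered. Hence
$$|\dot\rho_j(o)|\le|\tilde y_j|\sup_{|t|\le1}|\varphi''(o-t)|,\qquad\rho(o)\ge\inf_{|t|\le1}\varphi(o-t).$$
Thus $\int\dot\rho_j^2/\rho\le C_\varrho\gamma^2$. By (14), $\mathcal I(\mu)\le C_\varrho\epsilon^2/d$ for every signal.

(b) *Exact meter and $\mu_0\ge1/2$.* Here $\gamma=1$ and $|g\tilde y_j+\sigma\zeta^\top x|\le1/8$. So $\rho_j$ is supported in $[-3\mu_0/4,3\mu_0/4]$, where $\rho_0\ge f(3/4)$. Also $|\dot\rho_j|\le C$, because the density of $\nu\mu_0/2$ has a bounded derivative. By (14), $\mathcal I(\mu)\le C\epsilon^2/d$.

(c) *Exact meter and $\mu_0<1/2$.* We reveal $B$ and $\nu$ as well. Only the outcome $B=1$ is informative. The observation is then $g\tilde y_J+\eta Z$, where $\eta=\sigma\|x\|$ and $Z$ is a one-dimensional marginal of $\zeta$. Let $\psi(o;t)$ be the density of $gt+\eta Z$. The calculation behind (14) gives
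$$\mathcal I(\mu)=\delta\sigma^4\|x\|^2\int\frac{\sum_j(\partial_t\psi(o;\tilde y_j))^2}{\sum_j\psi(o;\tilde y_j)}\,do\le\delta\sigma^4\|x\|^2\int\sup_t\frac{(\partial_t\psi(o;t))^2}{\psi(o;t)}\,do .$$

We claim that the last integral is at most $C/\eta^2$. By scaling, assume $\eta=1$. The density of $Z$ is $h(u)=h(0)(1-u^2/d)_+^{(d-3)/2}$, with $h(0)\le1$. Since $d\ge16$, we have $h'(u)^2/h(u)\le u^2e^{-u^2/4}$.

If $|t|\le1+|o|$, write $\psi=\mathbb Eh(o-tg)$. Cauchy–Schwarz and $|g|\le1/16$ give
$$\frac{(\partial_t\psi)^2}\psi\le\mathbb E\,\frac{h'^2}h(o-tg)\le C(1+|o|)^{-3}.$$
If $|t|>1+|o|$, write $\psi=\mathbb E\big[|t|^{-1}f_g((o-Z)/t)\big]$, where $f_g$ is the density of $g$. Cauchy–Schwarz and $f'^2\le\pi^2f$ give
$$\frac{(\partial_t\psi)^2}\psi\le|t|^{-3}\sup_{|u|<1/16}\frac{(f_g(u)+uf_g'(u))^2}{f_g(u)}\le C(1+|o|)^{-3}.$$
This proves the claim. Therefore $\mathcal I(\mu)\le C\delta\sigma^2=C\epsilon/d$.

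*Step 4: conclusion.* Let $n$ be the expected number of rounds with $\mu_0<1/2$. If $n\ge\epsilon T$, then (13) gives expected regret at least $(1-o(1))\epsilon T$. Assume $n<\epsilon T$.

The likelihood of each round is continuously differentiable in $\theta$, and its score is centered given the past. The information of the rounds therefore adds. By Step 3, the information in any initial segment of the transcript is at most
$$C\big(T\epsilon^2/d+n\epsilon/d\big)\le2CKd,$$
where $C$ depends on $\varrho$ in Theorem 3.

Let $x_t^k$ be the signal that the fourth block would receive in round $t$ if $s_t=s^k$. Then $(-x_t^k/m)_{k\le K}$ estimates $\theta$ from the past and the aggregator's random seed. By (4),
$$\sum_k\mathbb E\|x_t^k+m\theta_k\|^2\ge\frac{m^2Kd}{\pi^2+2C}.$$
The setpoint $s_t$ is uniform and independent of $\theta$ and the past. So (13) gives expected regret at least
$$\Big(\frac{m^2}{\pi^2+2C}-o(1)\Big)\epsilon T .$$

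In either case, some fixed $\theta$ attains the bound, and the comparison curve depends only on $\theta$. Fixing a suitable response sequence gives an instance of Setting A. Fixing a suitable setpoint sequence gives an instance of Setting B. Finally, $\epsilon T=d\sqrt{KT}$, with $K\ge\Gamma/10$ in Theorem 2 and $K\ge N/10$ in Theorem 3. ∎
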